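# A Direct Proof That the Exterior Point Method for Latent Variable Models Ends Near the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral estimates of latent variable models need not be valid probability parameters. Shaban et al. (2015) refine such estimates with an exterior point method, and their main theorem states that its limit is non-negative and has column sums within a prescribed Euclidean distance of one. Their proof constructs a descent direction and argues by contradiction. Its last step uses a bound on the entries of a gradient as a bound on its norm, which loses a dimension-dependent factor. In this work, we read the column sums directly from the first-order conditions. A few lines replace the entire published argument and give a better bound, with a factor of 2 in every dimension. This factor is optimal for arbitrary input tensors. We then remove it using the fact that an empirical moment is a probability tensor, and so obtain the theorem with its original constants.

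## 1 INTRODUCTION & RELATED WORK

The method of moments learns multi-view models and hidden Markov models by factoring low-order statistics of the observations (Anandkumar et al., 2012, 2014). With finitely many samples, the factors can have negative entries or incorrect sums. A common remedy is to project them onto the valid set and continue with expectation maximization (Balle et al., 2014). Shaban et al. (2015) instead start a penalized least-squares iteration at the unmodified estimate. Their Theorem 7 gives explicit penalty parameters for which the limit is non-negative and its vector of column sums is within $\epsilon_1$ of the all-ones vector. We know of no proof of this theorem other than theirs.

That proof has two parts. A case analysis of the proximal step shows that the iterates become non-negative. A feasible direction is then built block by block and shown to decrease the objective unless the sums are nearly correct.

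Unfortunately, the second part has a gap. To reach their Equation (35), the authors bound the Euclidean norm of a gradient using their Equation (16), which controls only individual partial derivatives. With $n_s$ hidden states, their direction has up to $3n_s+1$ nonzero entries, so the argument gives $\sqrt{3n_s+1}\,\epsilon_1$ in place of $\epsilon_1$.

### 1.1 PENALTY METHODS AND STATIONARY POINTS

Several of our ingredients are known. At a stationary point of a quadratic penalty function, the constraint violation times the penalty parameter acts as a Lagrange multiplier (Bertsekas, 1976, 1999). Stationarity of limits of proximal gradient methods is also classical; see Kanzow and Mehlitz (2022) for a recent treatment. Our non-negativity argument condenses Lemma 6 of Shaban et al. (2015) into one inequality, and the idea is theirs.

Summing first-order conditions against the variables is a standard way to obtain mass identities in non-negative factorization (Ho and Van Dooren, 2008; Huang and Sidiropoulos, 2017). Cohen and Leplat (2024) study the related balancing of factors in penalized scale-invariant models. For unit vectors, our Equation (11) expresses orthogonal projection onto the tangent space of the rank-one tensors (Koch and Lubich, 2010). We prove everything that we use.

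### 1.2 THE PROPOSED PROOF

The proof has two stages. In the first stage (Section 2), we observe that a *single coordinate* of the first-order conditions bounds each column sum. No descent direction is needed. This short stage replaces all of the published proof. It gives $\epsilon_1$ in the maximum norm and $2\epsilon_1$ in the Euclidean norm.

In the second stage (Section 3), we remove the factor 2. This stage is elementary but longer, and it has no counterpart in the published proof. It is the cost of closing the gap: an example shows that the facts used in that proof cannot yield the stated constant.

### 1.3 BASICS AND NOTATION

Vectors are boldface and third-order tensors are calligraphic. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\operatorname{sum}(\cdot)$ for the sum of all entries. For a triple of vectors $\boldsymbol x=(\boldsymbol x^1,\boldsymbol x^2,\boldsymbol x^3)$, let
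$$\mathcal X[\boldsymbol x]=\langle\mathcal X,\boldsymbol x^1\otimes\boldsymbol x^2\otimes\boldsymbol x^3\rangle,$$
and let $\mathcal X^t_j[\boldsymbol x]$ be the same quantity with $\boldsymbol x^t$ replaced by the basis vector $\boldsymbol e_j$. The *slice* $(t,j)$ consists of the entries whose $t$-th index is $j$. By the Cauchy–Schwarz inequality,
$$|\mathcal X[\boldsymbol x]|\le\|\mathcal X\|\prod_t\|\boldsymbol x^t\|,\qquad |\mathcal X^t_j[\boldsymbol x]|\le\|\text{slice }(t,j)\text{ of }\mathcal X\|\prod_{t'\ne t}\|\boldsymbol x^{t'}\|. \tag{1}$$

A *box* is an index set $B=A_1\times A_2\times A_3$ with *sides* $A_t$. A subscript $B$ restricts a norm or a sum to $B$. We write $\mathcal X+\tau$ for the tensor with $\tau$ added to every entry. Expanding the square shows that
$$\|\mathcal X+\tau\|_B^2\le\|\mathcal X\|_B^2+\tau^2|B|\qquad\text{if }\tau\ge0\text{ and }\operatorname{sum}_B(\mathcal X)\le0. \tag{2}$$

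## 2 THE EXTERIOR POINT METHOD

In this section we recall the algorithm and derive the bounds that hold for every input tensor.

### 2.1 MULTI-VIEW MODELS

Consider a three-view model with $n_s$ hidden states and $n_o$ symbols per view. The rank assumption of Shaban et al. (2015) gives $n_s\le n_o$. The parameter vector $\boldsymbol v$ consists of $3n_s+1$ *blocks*: the weights $\boldsymbol w\in\mathbb R^{n_s}$ and the columns $\boldsymbol u_i^t\in\mathbb R^{n_o}$, for $1\le i\le n_s$ and $1\le t\le3$. Put
$$\boldsymbol u_i=(\boldsymbol u_i^1,\boldsymbol u_i^2,\boldsymbol u_i^3),\qquad s_i^t=\operatorname{sum}(\boldsymbol u_i^t),\qquad W=\operatorname{sum}(\boldsymbol w),\qquad\delta=W-1,$$
and let $\mathrm s(\boldsymbol v)$ be the vector of all block sums.

The empirical moment $\hat{\mathcal M}$ lists the relative frequencies of the observed triples. It is therefore a *probability tensor*: its entries are non-negative and sum to one. Define
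$$\mathcal T=\sum_iw_i\,\boldsymbol u_i^1\otimes\boldsymbol u_i^2\otimes\boldsymbol u_i^3,\qquad\mathcal R=\hat{\mathcal M}-\mathcal T,\qquad g(\boldsymbol v)=\tfrac12\|\mathcal R\|^2+\tfrac{\lambda_1}2\|\mathrm s(\boldsymbol v)-\mathbf 1\|^2. \tag{3}$$

### 2.2 THE OPTIMIZATION ALGORITHM

Algorithm 2 of Shaban et al. (2015) applies forward-backward splitting to $g(\boldsymbol v)+\lambda_2|\boldsymbol v|_-$, where $|\boldsymbol v|_-=\sum_j\max\{0,-v_j\}$. Its three proximal rules can be written as one:
$$\tilde{\boldsymbol v}^{(k)}=\boldsymbol v^{(k-1)}-\alpha_k\nabla g(\boldsymbol v^{(k-1)}),\qquad v_j^{(k)}=\max\big\{\tilde v_j^{(k)},\ \min\{0,\ \tilde v_j^{(k)}+\alpha_k\lambda_2\}\big\}. \tag{4}$$
Given $c>0$ and $\beta_k\ge0$, the step is $\alpha_k=\max\{c,\beta_k\}$ if $\boldsymbol v^{(k-1)}$ has a negative entry, and $\alpha_k=\beta_k$ otherwise.

We keep the hypotheses of the original theorem throughout. The iterates converge to a point $\boldsymbol v^*$ and lie in the set $\mathscr F$ on which every block has norm at most $L$. (The range "$1<t\le3$" in the original definition of $\mathscr F$ is a misprint for $1\le t\le3$, which its Corollary 5 requires.) Moreover, $\Upsilon>\sup_k\|\mathcal R(\boldsymbol v^{(k)})\|$, and for a given $\epsilon_1>0$,
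$$\lambda_1>\frac{L^3\Upsilon}{\epsilon_1},\qquad\lambda_2>L^3\Upsilon+\lambda_1(\sqrt{n_o}L+1). \tag{5}$$

Call $\boldsymbol v\ge0$ *stationary* if $\partial_jg(\boldsymbol v)\ge0$ for all $j$, with equality whenever $v_j>0$. Shaban et al. leave $\{\beta_k\}$ unspecified and take it to be chosen so that a non-negative limit is stationary (their Equation (31)). We call such step sizes *admissible*. Some condition of this kind is necessary, since with $\beta_k=0$ a non-negative starting point never moves. The next lemma gives non-negativity and also shows that every non-summable sequence is admissible.

**Lemma 1.** *For $k\ge L/(c\lambda_1)$ we have $\boldsymbol v^{(k)}\ge0$. If $\sum_k\beta_k=\infty$, then $\boldsymbol v^*$ is stationary.*

See the Appendix for the proof.

### 2.3 READING OFF THE COLUMN SUMS

Differentiating Equation (3) gives
$$\frac{\partial g}{\partial w_i}=\lambda_1\delta-\mathcal R[\boldsymbol u_i],\qquad\frac{\partial g}{\partial(\boldsymbol u_i^t)_j}=\lambda_1(s_i^t-1)-w_i\mathcal R^t_j[\boldsymbol u_i]. \tag{6}$$
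Thus, at a stationary point,
$$\mathcal R[\boldsymbol u_i]\le\lambda_1\delta,\quad\text{with equality if }w_i>0, \tag{7}$$
$$w_i\mathcal R^t_j[\boldsymbol u_i]\le\lambda_1(s_i^t-1),\quad\text{with equality if }(\boldsymbol u_i^t)_j>0. \tag{8}$$
For a nonzero block, equality holds at some coordinate. For a zero block, the right side is negative. Either way, at some coordinate the right side is no larger than the left side in absolute value. Equation (1) now gives the following.

**Corollary 2.** *For any real tensor $\hat{\mathcal M}$, every stationary $\boldsymbol v\in\mathscr F$ satisfies*
$$\lambda_1|\delta|\le L^3\|\mathcal R\|,\qquad\lambda_1|s_i^t-1|\le w_iL^2\|\mathcal R\|. \tag{9}$$
*Since $\sum_iw_i^2\le L^2$, it follows that $\lambda_1\|\mathrm s(\boldsymbol v)-\mathbf 1\|_\infty\le L^3\|\mathcal R\|$ and $\lambda_1\|\mathrm s(\boldsymbol v)-\mathbf 1\|\le2L^3\|\mathcal R\|$.*

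At $\boldsymbol v^*$, these give the bounds $\epsilon_1$ and $2\epsilon_1$ announced in Section 1.2.

The factor 2 is optimal in this generality. Take $n_s=n_o=1$, $\hat{\mathcal M}=17$, $\lambda_1=8$, $L=2$ and $\boldsymbol v^{(0)}=(2,2,2,2)$. Then $\mathcal R=1$ and $\nabla g=0$, so the sequence is constant. Equation (5) holds for any $1<\Upsilon<\epsilon_1<2$ and large $\lambda_2$, yet $\|\mathrm s(\boldsymbol v^*)-\mathbf 1\|=2$. The published proof uses no property of $\hat{\mathcal M}$ or of the spectral initialization, so it cannot exclude this example.

## 3 STATIONARY POINTS FOR EMPIRICAL MOMENTS

In this section we use the normalization of $\hat{\mathcal M}$. Multiply Equation (8) by $(\boldsymbol u_i^t)_j$, which makes it an equality, sum over $j$, and apply Equation (7). The result is
$$s_i^t(s_i^t-1)=w_i\delta. \tag{10}$$
When $\delta\ne0$, all block sums therefore err in the same direction, and $\operatorname{sum}(\mathcal R)$ has the sign of $-\delta$. However, $\mathcal R[\boldsymbol u_i]$ has the sign of $\delta$ whenever $w_i>0$. This conflict keeps the Cauchy–Schwarz inequality from being tight, and the following lemma measures the gain.

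**Lemma 3.** *Let $B=A_1\times A_2\times A_3$. For each $t$, let $\boldsymbol x^t\ge0$ be supported in $A_t$, with norm at most $1$ and sum $\sigma_t>0$. Suppose that $\mathcal N[\boldsymbol x]=1$ and that $\mathcal N_j^t[\boldsymbol x]\ge1/\sigma_t$ for all $t$ and $j\in A_t$. Then:*

a. *For every $\tau\ge0$, $\ \|\mathcal N+\tau\|_B^2\ge(1+\tau\sigma_1\sigma_2\sigma_3)^2\big(\sum_t|A_t|/\sigma_t^2-2\big)$.*

b. *If $\operatorname{sum}_B(\mathcal N)\le0$, then $\|\mathcal N\|_B\prod_t\|\boldsymbol x^t\|\ge2$.*

Applying the lemma to a multiple of the residual removes the factor 2 from Corollary 2.

**Proposition 4.** *If $\hat{\mathcal M}$ is a probability tensor, then every stationary $\boldsymbol v\in\mathscr F$ satisfies $\lambda_1\|\mathrm s(\boldsymbol v)-\mathbf 1\|\le L^3\|\mathcal R\|$.*

The main theorem follows, for any starting point.

**Theorem 5.** (Shaban et al., 2015, Theorem 7) *Let $\epsilon_1>0$, $\lambda_1>L^3\Upsilon/\epsilon_1$ and $\lambda_2>L^3\Upsilon+\lambda_1(\sqrt{n_o}L+1)$. Suppose that iteration (4), run on an empirical moment with admissible step sizes, stays in $\mathscr F$ and converges to $\boldsymbol v^*$. Then*
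$$|\boldsymbol v^*|_-=0,\qquad\|\mathrm s(\boldsymbol v^*)-\mathbf 1\|_2\le\epsilon_1.$$

All three statements are proved in the Appendix.

## 4 CONCLUSION

The exterior point method ends near the simplex for two simple reasons. The penalty on negative entries dominates every partial derivative, and one first-order condition per block bounds that block's sum. These observations give the guarantee for arbitrary tensors, up to an optimal factor of 2. The constant stated by Shaban et al. (2015) is also correct, but it depends on a fact that their proof does not use: the input is a probability tensor.

## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *Conference on Learning Theory*, 2012.

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

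B. Balle, W. Hamilton, and J. Pineau. Methods of moments for learning stochastic languages: Unified presentation and empirical comparison. In *International Conference on Machine Learning*, 2014.

D. P. Bertsekas. On penalty and multiplier methods for constrained minimization. *SIAM Journal on Control and Optimization*, 14(2), 1976.

D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

J. E. Cohen and V. Leplat. Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517, 2024.

N.-D. Ho and P. Van Dooren. Non-negative matrix factorization with fixed row and column sums. *Linear Algebra and its Applications*, 429:1020–1025, 2008.

K. Huang and N. D. Sidiropoulos. Kullback-Leibler principal component for tensors is not NP-hard. arXiv:1711.07925, 2017.

C. Kanzow and P. Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *Journal of Optimization Theory and Applications*, 195:624–646, 2022.

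O. Koch and C. Lubich. Dynamical tensor approximation. *SIAM Journal on Matrix Analysis and Applications*, 31:2360–2375, 2010.

A. Shaban, M. Farajtabar, B. Xie, L. Song, and B. Boots. Learning latent variable models by improving spectral solutions with exterior point methods. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

## Appendix

**Proof of Lemma 1.** By Equations (1), (5) and (6), at every iterate $\partial_jg\le L^3\Upsilon+\lambda_1\sqrt{n_o}L<\lambda_2-\lambda_1$. Equation (4) then gives
$$v_j^{(k)}\ge\min\{0,\ v_j^{(k-1)}+\alpha_k\lambda_1\}.$$
So a non-negative coordinate stays non-negative, and a negative one gains at least $c\lambda_1$ per step while it remains negative. Since $v_j^{(0)}\ge-L$, the first claim follows.

Equation (4) also gives $v_j^{(k)}-v_j^{(k-1)}\ge-\alpha_k\partial_jg(\boldsymbol v^{(k-1)})$, with equality when $v_j^{(k)}>0$. Suppose that $\sum_k\beta_k=\infty$, so that $\sum_k\alpha_k=\infty$. If $\partial_jg(\boldsymbol v^*)<0$, then $v_j^{(k)}\to+\infty$. If $\partial_jg(\boldsymbol v^*)>0$ and $v_j^*>0$, then $v_j^{(k)}\to-\infty$. Both contradict convergence. □

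**Proof of Lemma 3.** Restrict all tensors to $B$.

(a) Every tensor $\mathcal X$ satisfies
$$\sum_{t,j}\mathcal X^t_j[\boldsymbol x]^2-2\mathcal X[\boldsymbol x]^2\le\|\mathcal X\|^2. \tag{11}$$
Indeed, after an orthogonal change of basis in each mode we may assume $\boldsymbol x^t=\sqrt{p_t}\,\boldsymbol e_1$ with $p_t\in[0,1]$. The left side is then a weighted sum of the squared entries of $\mathcal X$. The entry $(1,1,1)$ has weight $p_1p_2+p_1p_3+p_2p_3-2p_1p_2p_3$, the probability that at least two of three independent events with probabilities $p_t$ occur. Every other weight is zero or a product of two of the $p_t$. So all weights are at most $1$.

Now take $\mathcal X=\mathcal N+\tau$. Then $\mathcal X[\boldsymbol x]=1+\tau\sigma_1\sigma_2\sigma_3$ and $\mathcal X_j^t[\boldsymbol x]\ge\mathcal X[\boldsymbol x]/\sigma_t$, so Equation (11) gives (a).

(b) Dividing each $\boldsymbol x^t$ by its norm and multiplying $\mathcal N$ by the product of these norms preserves the hypotheses. We may therefore assume unit vectors. The numbers $|A_t|/\sigma_t^2$ are at least $1$ by Cauchy–Schwarz; let $m$ be their mean. If $m\ge2$, part (a) with $\tau=0$ gives $\|\mathcal N\|^2\ge4$. If $1\le m\le2$, their product is at most $m^3\le7m-6$. Part (a) and Equation (2), with $\tau=3/(2\sigma_1\sigma_2\sigma_3)$, then give
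$$\|\mathcal N\|^2\ge\tfrac{25}4(3m-2)-\tfrac94(7m-6)=3m+1\ge4.\qquad\square$$

**Proof of Proposition 4.** If $w_i=0$, then $s_i^t=1$ by Equation (9), so such states contribute nothing. Some weight is positive, since otherwise $\mathcal R=\hat{\mathcal M}\ge0$ and $\delta=-1$, contrary to Equation (7). From now on, state indices range over the states of positive weight.

*Case $\delta=0$.* By Equation (10), each $s_i^t$ is $0$ or $1$. If one column of state $i$ vanishes, the left side of Equation (8) vanishes for the other two, so their sums are $1$. Each state thus has at most one incorrect sum, and Equation (9) gives $\lambda_1^2\|\mathrm s(\boldsymbol v)-\mathbf 1\|^2\le\sum_iw_i^2L^4\|\mathcal R\|^2\le L^6\|\mathcal R\|^2$.

For $\delta\ne0$, Equation (10) gives $s_i^t>0$ and $s_i^t-1=w_i\delta/s_i^t$. Put
$$\mathcal N=\frac{L^3\mathcal R}{\lambda_1\delta},\qquad\boldsymbol x_i=\frac{\boldsymbol u_i}L,\qquad\sigma_i^t=\frac{s_i^t}L.$$
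The inequality to be proved becomes
$$\|\mathcal N\|^2\ge1+Q,\qquad\text{where }Q=\sum_{i,t}(w_i/s_i^t)^2\le3\max_{i,t}\,(\sigma_i^t)^{-2}. \tag{12}$$
The bound on $Q$ uses $\|\boldsymbol w\|\le L$. Equations (7) and (8) give
$$\mathcal N[\boldsymbol x_i]=1,\qquad\mathcal N_j^t[\boldsymbol x_i]=1/\sigma_i^t\quad\text{for }j\in\operatorname{supp}\boldsymbol x_i^t. \tag{13}$$

*Case $\delta<0$.* Dividing Equation (8) by $\delta$ reverses it, so $\mathcal N_j^t[\boldsymbol x_i]\ge1/\sigma_i^t$ for *all* $j$. Also $s_i^t<1$, so $\operatorname{sum}(\mathcal T)<W<1$ and $\operatorname{sum}(\mathcal N)<0$. Apply Lemma 3b to the box of all indices. Since $\|\boldsymbol x_i^t\|\le\min\{1,\sigma_i^t\}$, both $1$ and every $(\sigma_i^t)^{-2}$ are at most $\|\mathcal N\|^2/4$. This proves Equation (12).

*Case $\delta>0$.* Equation (10) has only one positive root, so the three columns of state $i$ have a common sum $s_i>1$. Write $\sigma_i=s_i/L$, and let $B_i$ be the product of the supports of these columns. By Equation (13), Lemma 3 applies to $\boldsymbol x_i$ on $B_i$. Note that $\operatorname{sum}(\mathcal T)>W>1$, and that $\operatorname{sum}_B(\mathcal N)\le0$ whenever $\operatorname{sum}_B(\mathcal T)\ge1$.

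*Step 1: a bound from one state.* We show that
$$\sigma_i>1\quad\Longrightarrow\quad\|\mathcal N\|^2\ge1+3/\sigma_i^2. \tag{14}$$
Let $C$ be the smallest box containing every $B_l$. By symmetry, assume that its first side is a longest one, of size $K$. Set $\tau=\sqrt{2/K^3}$. Since $C$ contains the support of $\mathcal T$, Equation (2) gives $\|\mathcal N+\tau\|_C^2\le\|\mathcal N\|^2+2$. For any state $l$ and $j\in\operatorname{supp}\boldsymbol x_l^1$, Equation (13) and the AM–GM inequality give
$$(\mathcal N+\tau)^1_j[\boldsymbol x_l]=\gamma_l:=\frac1{2\sigma_l}+\frac1{2\sigma_l}+\tau\sigma_l^2\ge3(\tau/4)^{1/3}=\frac3{\sqrt{2K}}.$$
By Equation (1), each of the $K$ slices $(1,j)$ of $\mathcal N+\tau$ within $C$ has squared norm at least $9/(2K)$.

Let the sides of $B_i$ have sizes $k_1,k_2,k_3$. Use Lemma 3a on $B_i$, and add the $K-k_1$ slices that miss $B_i$:
$$\|\mathcal N\|^2+2\ge\gamma_i^2(k_1+k_2+k_3-2\sigma_i^2)+\frac{9(K-k_1)}{2K}\ge\frac92+\gamma_i^2(k_2+k_3-2\sigma_i^2).$$
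By Cauchy–Schwarz, $k_t\ge\sigma_i^2>1$. So the last bracket is non-negative, and $k_t\ge\max\{2,\sigma_i^2\}\ge\frac32+\frac14\sigma_i^2$. Since $\gamma_i\ge1/\sigma_i$, the last term is at least $3/\sigma_i^2-3/2$. This proves Equation (14).

*Step 2: choosing the state.* It suffices to find $i$ with $\sigma_i>1$ and $Q\le3/\sigma_i^2$. If $L\le1$, the state with the smallest $s_i$ has both properties.

Let $L>1$, and take the state $i$ with the largest $s_i$. Equation (10) gives $s_i(s_i-1)\le W(W-1)$, so $s_i\le W$. It also gives $w_l/s_l^2=(1-1/s_l)/\delta$ for every $l$. Hence
$$Q=3\sum_lw_l\,\frac{w_l}{s_l^2}\le\frac{3Ww_i}{s_i^2}=\frac{3W(1-1/s_i)}{\delta}\le3. \tag{15}$$
We may therefore assume $\|\mathcal N\|<2$, as otherwise Equation (12) holds. Lemma 3b then forces
$$\operatorname{sum}_{B_l}(\mathcal T)<1\quad\text{for every }l. \tag{16}$$

We first check that $Q\le3/\sigma_i^2$. By Equation (7), $\langle\mathcal R,\mathcal T\rangle=\lambda_1\delta W>0$. Thus $\|\mathcal T\|\le\|\mathcal T+\mathcal R\|=\|\hat{\mathcal M}\|\le1$, and $W<L^3W=\langle\mathcal N,\mathcal T\rangle<2$. If $w_i\le1/2$, this gives $Ww_i<1$. If $w_i>1/2$, then $(s_i-1)^3\ge0$ gives
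$$s_i^3\ge1+3s_i(s_i-1)=1+3w_i\delta\ge W,$$
and again $Ww_i\le w_is_i^3\le\operatorname{sum}_{B_i}(\mathcal T)<1$. By Equation (15), $Q\le3/s_i^2\le3/\sigma_i^2$.

Finally we check that $\sigma_i>1$. Otherwise $\sigma_l\le1$ for all $l$. The tensor $\mathcal N$ has negative sum and is non-negative outside the support of $\mathcal T$, so some $B_l$ contains a negative entry. If two sides of $B_l$ were singletons, Equation (13) would make every entry on $B_l$ positive. Its side sizes therefore total at least $5$, and Lemma 3a with $\tau=0$ gives $\|\mathcal N\|_{B_l}^2\ge3$.

By Equation (16), $\mathcal T$ is not supported in $B_l$. So there are $l'$, $t$ and $j\in\operatorname{supp}\boldsymbol x_{l'}^t$ such that the slice $(t,j)$ misses $B_l$. By Equations (1) and (13), this slice of $\mathcal N$ has norm at least $1/\sigma_{l'}\ge1$. Then $\|\mathcal N\|^2\ge4$, a contradiction. □

**Proof of Theorem 5.** Lemma 1 gives $|\boldsymbol v^*|_-=0$, and $\boldsymbol v^*$ is stationary because the step sizes are admissible. By continuity, $\boldsymbol v^*\in\mathscr F$ and $\|\mathcal R(\boldsymbol v^*)\|\le\Upsilon$. Proposition 4 gives $\|\mathrm s(\boldsymbol v^*)-\mathbf 1\|_2\le L^3\Upsilon/\lambda_1<\epsilon_1$. □
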